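# Dimension-Free Resilient Decentralized Optimization over Time-Varying Networks at a Cost Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-scarce, high-dimensional tasks, local gradients vary by about $\sigma$ in each direction but by $\sigma\sqrt n$ in norm. Existing guarantees for Byzantine-resilient gossip scale with the second quantity, and we show that every exact norm penalty must do so. This paper removes the factor $\sqrt n$ on unknown, time-varying, bounded-degree networks, at a per-agent cost that does not depend on the number of agents. The proposed deterministic algorithm, *LIFT*, iterates the trimmed mean and takes concave envelopes over a cone of pseudo-moments. Let $\rho$ be the ratio of the Byzantine weight to the mixing rate. Under a sum-of-squares moment condition, $O(2^R\log n)$ rounds and time $n^{O(2^R)}$ reduce $\sqrt n$ to $n^{2(12\rho)^R}$. Thus polynomial time gives any factor $n^{\epsilon}$, and time $\exp(O((\log n)^{1+1/\log_2(1/(12\rho))}))$ gives dimension-free error. A proximal version converges linearly to the corresponding error ball. We also prove a lower bound of the same form under transient faults: with $\Theta(2^R\log n)$ rounds, no polynomial test of degree $\sqrt n$ detects a mean shift of order $n^{(\rho/12)^R/32}$.

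## I. Introduction

### A. Literature Review

Decentralized optimization lets agents train a common model while each pays only for communication with its neighbors. The standard defenses against Byzantine agents keep this property. They include norm penalties [1]–[3], clipping [4], [5], and trimming [6]–[8]. Hu, Chen, Li, Han, and Huang [1] combined a norm penalty with gradient sketching for data-scarce, high-dimensional tasks over time-varying networks. Gaucher, Dieuleveut, and Hendrikx [5] determined, within a factor of two, the Byzantine weight that a given algebraic connectivity can tolerate.

Error bounds for such methods measure heterogeneity by a norm, or by the trace of the gradient covariance. A trusted server can do much better. Spectral filtering replaces the trace by the largest eigenvalue [9], [10], and sum-of-squares (SoS) methods exploit higher moments [11], [12]. These estimators need a large sample with a small contaminated fraction.

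One way to obtain that sample is to simulate a complete network. Upfal's protocol [13] requires the topology and exponential computation. Bafna and Minzer [14] require a specially constructed network. The random-walk approach of [15] works on unknown expanders with $N$ agents, but tolerates $o(N/\log N)$ faults and uses a number of rounds polynomial in $N$.

### B. Motivations and Challenges

The regime targeted by [1] raises a basic question: *can gossip attain the dimension-free accuracy of a server, at a cost independent of the network size?*

An agent of bounded degree must look $\Omega(\log n)$ hops away to see $n$ samples. If a fraction $\delta$ of the messages is forged at each hop, only a fraction $n^{-\Omega(\delta)}$ of those samples is authentic. Centralized robust estimators do not apply to such a sample. Scalar trimming survives because it corrects errors at every hop, but running it in every direction takes exponential time. Convexifying it removes the nonlinearity that corrects the errors.

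### C. Contributions

1. We show that the error correction survives convexification after a lift of very low degree. Degree $k^{O(1/\log(1/\rho))}$ suffices for $k$ rounds. This gives Theorem 1. To our knowledge, it is the first efficient guarantee on general sparse expanders that improves on $\sqrt n$ at constant Byzantine weight and at a cost independent of $N$.
2. We derive linear convergence to a dimension-free error ball for composite problems, without convexity of the local objectives (Theorem 2).
3. We prove that the trade-off between rounds and accuracy is optimal for low-degree polynomial tests under transient faults, up to absolute constant factors in $\rho$, in the exponent, and in the number of rounds (Theorem 3).

### D. Organization

Section II gives the model, Section III the algorithms, and Section IV the results. Section V concludes. All proofs are in the Supplementary Material.

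## II. Preliminaries

### A. Basic Notation

**Table I. Basic notation.**

| Symbol | Definition |
|---|---|
| $\mathcal R$, $N$ | the set of reliable agents and its size |
| $n\ge2$, $\lVert\cdot\rVert$ | the dimension; the Euclidean or spectral norm |
| $\operatorname{avg}a_i$, $\operatorname{rms}a_i$ | $N^{-1}\sum_{i\in\mathcal R}a_i$ and $(\operatorname{avg}a_i^2)^{1/2}$ |
| $\Pi$ | the $N\times N$ matrix with all entries $1/N$ |
| $p\sqsubseteq p'$ | the polynomial $p'-p$ in $v\in\mathbb R^n$ is a sum of squares |

Logarithms are natural unless a base is shown.

### B. Problem Formulation

We consider the structural risk minimization problem
$$\min_{x\in\mathbb R^n}F(x)+\psi(x),\qquad F:=\operatorname{avg}f_i,\tag{1}$$
with solution $x^*$. The function $f_i$ is private to agent $i$. The closed, proper, convex regularizer $\psi$ is common to all agents, as in both experiments of [1].

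**Definition 1.** Let $\sigma>0$ and $M\ge1$, and let $t\ge4$ be a power of two. A family $(z_i)_{i\in\mathcal R}$ with mean $\bar z$ is *$(\sigma,M,t)$-regular* if
$$\operatorname{avg}\langle v,z_i-\bar z\rangle^2\sqsubseteq\sigma^2\|v\|^2$$
and
$$\operatorname{avg}\langle v,z_i-\bar z\rangle^q\sqsubseteq(Mq\sigma)^q\|v\|^q\qquad(q=4,8,\dots,t).$$

This is the usual condition of certifiably bounded moments [11], [12]. Its population version holds for every sub-Gaussian distribution [16].

**Assumption 1 (Convexity and smoothness).** $F$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and each $\nabla f_i$ is $L'$-Lipschitz.

**Assumption 2 (Directional heterogeneity).** For every $x$, the family $(\nabla f_i(x))_i$ is $(\sigma+\beta\|x-x^*\|,M,t)$-regular.

**Example 1 (One sample per agent).** Let $\psi=0$ and $f_i(x)=\frac12(\langle a_i,x-x^\circ\rangle-\nu_i)^2$, with independent $a_i\sim\mathcal N(0,I)$ and $\nu_i\sim\mathcal N(0,1)$. Put $u=x-x^\circ$, $\xi=\langle a,u\rangle-\nu$, and $S^2=1+\|u\|^2$. Then
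$$\nabla f(x)-u=\xi a'+u(\xi^2/S^2-1),$$
where $a'$ is Gaussian, independent of $\xi$, and has covariance at most $I$.

The Gaussian moment formulas show that this distribution is $(O(S),O(1),t)$-regular. Its moments are polynomials in $u$, and $\|v\|^q$ is interior to the cone of SoS forms. Hence, for $N$ large in terms of $n$ and $t$, Assumptions 1 and 2 hold with high probability with absolute constants $\mu,L,\sigma,\beta,M$. In contrast, the trace of the gradient covariance is at least $nS^2$.

### C. Time-Varying Network Model

In round $s$, each reliable agent receives messages over at most $D$ links, with nonnegative weights that sum to one. Let $[A_s]_{ij}$ be the weight that agent $i$ places on authentic messages from the reliable agent $j$. All other messages are chosen by an omniscient, computationally unbounded adversary. The forged links may change in every round and may include an agent's link to itself.

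**Assumption 3 (Mixing).** Every row of $A_s$ sums to at least $1-\delta$, where $0<\delta\le1/4$. There is a doubly stochastic $W_s\ge A_s$ (entrywise) with $\|W_s-\Pi\|\le\lambda$, where $0<\lambda<1$. Moreover,
$$\rho:=\frac{\delta}{\log(1/\lambda)}\le\frac1{24}.$$

We write
$$\gamma:=\log(1/\lambda),\qquad\kappa:=\frac1{1-2\delta},\qquad\omega:=\sqrt{\frac{\delta}{1-\lambda}}.$$
Assumption 3 implies
$$\kappa\le\min\{2,e^{3\delta}\},\qquad\kappa-1\le4\delta,\qquad\rho\le\omega^2\le\tfrac12.\tag{2}$$
For the last inequality, use $\omega^2\le2\delta$ if $\lambda\le1/2$, and $\omega^2\le2\rho$ otherwise.

**Remark 1.** For symmetric weights and a fixed set of Byzantine agents, $W_s$ is obtained by moving the Byzantine weights to the diagonal. The condition $\delta\le(1-\lambda)/24$ then suffices, and a condition of this order is necessary in general [5]. If the network mixes only over windows of $\tau$ rounds, agents can relay messages within each window and treat it as one round with parameters $D^\tau$ and $\tau\delta$.

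### D. Resilient Consensus Problem Setup

Agent $i$ holds $z_i+e_i$, where $(z_i)$ is regular and $e_i$ is an arbitrary perturbation. It must estimate $\bar z$. Agents know $n,D,\delta,\lambda,M$. They need no identifiers and do not know $N$, $\sigma$, or the topology.

## III. Algorithm Development

### A. Connection to Existing Work

The consensus theorem of [1] takes the penalty large enough to be exact when there is no attack. This requirement already forces a loss of $\sqrt n$, whichever norm is used.

**Proposition 1.** Let the $z_i$ enumerate $\{\pm1\}^n$, which is a $(1,1,t)$-regular family with mean zero. Let $W$ be symmetric and stochastic, and let $p$ be any norm, with the penalty parameter absorbed. Suppose that
$$\sum_i\tfrac12\|x_i-z_i\|^2+\sum_{i<j}W_{ij}\,p(x_i-x_j)$$
is minimized at consensus. After adding the Byzantine term $\delta\sum_ip(x_i-az_1)$, the minimizer satisfies $\liminf_{a\to\infty}\|\operatorname{avg}x_i\|\ge\delta\sqrt n$.

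Our construction uses several known ideas. Trimming in every direction is the principle of the Lugosi–Mendelson estimator [17], and Hopkins [18] relaxed a related all-directions estimator by SoS. The moment cone is that of Lasserre [19]. The description of a concave envelope is disjunctive programming [20], which was applied recursively along formulas in [21]. The new ingredient is the proof that a deep recursion of such envelopes remains accurate at low degree.

### B. Lifted Trimming

Fix an integer $R\ge1$ and put $t=2^{R+1}$. Let $\mathcal P$ be the cone of linear functionals $E$ on polynomials of degree at most $t$ such that
$$E[p^2]\ge0,\qquad E[(1-\|v\|^2)p^2]\ge0$$
whenever the argument has degree at most $t$. Write $p\preceq p'$ if $E[p]\le E[p']$ for all $E\in\mathcal P$. In degree at most $t$, the relation $\sqsubseteq$ implies $\preceq$.

The cone contains the evaluation $\mathrm{ev}_v$ at each point of the unit ball. For $E\in\mathcal P$ we have $E\|v\|^{2j}\le E[1]$, so every moment of $E$ has absolute value at most $E[1]$. In particular, $\mathcal P_1:=\{E\in\mathcal P:E[1]=1\}$ is compact.

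For weights $w$ and real values $y$, let $T_w(y)$ be the weighted mean after deleting weight $\delta$ from each end. This function is monotone and odd. Let $\mathcal V(w,a)$ be the vertex set of $\{w':0\le w'\le w,\ \sum_b w'_b=a\}$, which has at most $D2^D$ elements. Then
$$T_w(y)=\max_{w'\in\mathcal V(w,1-\delta)}G_{w'}(y),\qquad G_{w'}(y):=\min_{w''\in\mathcal V(w',1-2\delta)}\kappa\langle w'',y\rangle.\tag{3}$$

A *view* of height zero is a vector. A view of height $s$ is a weighted list of at most $D$ views of height $s-1$. To each view $a$ we attach a function $\varphi_a$ on $\mathcal P$. At a leaf $z$, set $\varphi_a(E)=E\langle v,z\rangle$. At a node with weights $w$ and children $b$, set
$$\varphi_a(E):=\max\Big\{\sum_{w'\in\mathcal V(w,1-\delta)}G_{w'}\big((\varphi_b(E_{w'}))_b\big):\ E_{w'}\in\mathcal P,\ \sum_{w'}E_{w'}=E\Big\}.\tag{4}$$
This is the concave envelope of $E\mapsto T_w((\varphi_b(E))_b)$. We use two properties, both immediate from (3) and (4):

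- **(P1)** $\varphi_a(E)\ge T_w((\varphi_b(E))_b)$.
- **(P2)** Every linear function of $E$ that bounds $T_w((\varphi_b(E))_b)$ from above on $\mathcal P$ also bounds $\varphi_a$ from above.

### C. Development of LIFT and Prox-LIFT

For $0\le r<R$, define
$$\Lambda_r:=\max\big\{6\cdot4^r\log(16M/\omega),\ 2t(6\rho)^{R-1-r}\log(n+1)\big\}.\tag{5}$$
Set $s_*=\lceil\log(1/\omega)/\gamma\rceil$, $s_r=\lceil\Lambda_r/\gamma\rceil$, and $k=s_*+\sum_{r<R}s_r$.

**Algorithm 1: LIFT, at agent $i$.**

1. Start with the input vector as a view of height zero.
2. In each of $k$ rounds, send the current view and replace it by the weighted list of received views. Replace a malformed message by a default view of the correct height.
3. Let $a$ be the final view. Output a minimizer $\hat z_i$ of
$$\Phi_i(x):=\max_{E\in\mathcal P_1}\big\{\varphi_a(E)-E\langle v,x\rangle\big\}.$$

For optimization, put $Q=1+4\kappa^kL'/L$ and $k'=\lceil2\log(6Q)/(1-\lambda)\rceil$.

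**Algorithm 2: Prox-LIFT.** Start all agents at a common point $x_0$, and repeat:

1. Run LIFT on the inputs $\nabla f_i(x_i)$ to obtain $\hat z_i$.
2. Set $x_i\leftarrow\operatorname{prox}_{\psi/L}(x_i-\hat z_i/L)$.
3. Run $k'$ rounds of coordinate-wise trimming $T_w$ on the $x_i$.

**Remark 2 (Complexity).** Unrolling (4) expresses $\Phi_i(x)$ as a semidefinite program of size $2^{O(Dk)}n^{O(t)}$. Its moment variables are bounded by one, and splitting the uniform measure on the ball equally at every node gives a strictly feasible point. The ellipsoid method therefore minimizes the convex function $\Phi_i$ to accuracy $\eta$ in time polynomial in this size, the word length, and $\log(1/\eta)$. This adds $\eta$ to the error in Theorem 1, and we suppress it below.

## IV. Theoretical Analysis

### A. Consensus Analysis

**Theorem 1 (Resilient averaging).** Suppose that Assumption 3 holds and $(z_i)$ is $(\sigma,M,t)$-regular. Against every attack, LIFT on the inputs $z_i+e_i$ satisfies
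$$\operatorname{rms}\|\hat z_i-\bar z\|\le\Gamma\sigma+2\kappa^k\big(\operatorname{avg}\|e_i\|+\lambda^k\operatorname{rms}\|e_i\|\big),$$
where, for an absolute constant $C$,
$$\Gamma:=60\,\omega\,e^{3\rho\Lambda_0}\le C\sqrt{\frac{\delta}{1-\lambda}}\ \max\big\{M^{18\rho},\ n^{2(12\rho)^R}\big\}.$$
The number of rounds, the message length, and the local computation are independent of $N$.

**Corollary 1.** Suppose that Assumption 3 holds and $e_i=0$. Constants in the error bounds below are absolute. Constants in the costs may depend on $D,\delta,\lambda,M,\epsilon$.

1. *Covariance only.* If the covariance of $(z_i)$ is at most $\sigma^2I$, the error is $O(\sigma\omega n^{24\rho})$, with $O(\log n)$ rounds and time polynomial in $n$.
2. *Polynomial time.* For every $\epsilon>0$ there is a constant $t$ such that regular inputs give error $O(\sigma\omega M^{18\rho}n^{\epsilon})$, with $O(\log n)$ rounds and time polynomial in $n$.
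3. *Dimension-free error.* Let $\vartheta=1/\log_2(1/(12\rho))$. For some $t=O((\log n)^{\vartheta})$, regular inputs give error $O(\sigma\omega M^{18\rho})$, with $O((\log n)^{1+\vartheta})$ rounds and time $\exp(O((\log n)^{1+\vartheta}))$.

**Remark 3.** The factor $M^{18\rho}$ is bounded whenever $M\le\omega^{-O(1)}$. For a fixed spectral gap, part 3 then gives $O(\sigma\sqrt\delta)$. This is the rate of the server-based filter in [10], and it is the optimal rate under a variance bound even for $n=1$ [22].

For sampled data, regularity with constant $M$ requires $N\ge n^{\Omega(t)}$. Parts 2 and 3 therefore concern large networks, where a cost polynomial in $N$ is least acceptable. Part 1 needs no higher moments.

### B. Convergence Analysis

**Theorem 2 (Linear convergence).** Suppose that Assumptions 1–3 hold, $\delta\le(1-\lambda)/36$, and $\Gamma\beta\le\mu/6$. After $l$ iterations of Prox-LIFT,
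$$\operatorname{rms}\|x_i-x^*\|\le\Big(1-\frac{\mu}{2L}\Big)^l\|x_0-x^*\|+\frac{6\Gamma\sigma}{\mu}.$$
If the last trimming phase is continued, all reliable agents converge linearly to one common point that obeys the same bound.

**Remark 4.** In Example 1, the parameters of Corollary 1(3) give a tolerable Byzantine weight that is a constant multiple of the spectral gap, and a limiting error $O(\omega)$. Neither depends on $n$, although each agent owns a single sample.

### C. Lower Bound

Fix $D\ge81$ and $0<\delta\le1/4$ with $\delta D$ an integer. In each round, connect the agents by the identity and $D-1$ independent random permutations, with equal weights. The sum of these $D-1$ permutation matrices has norm $2\sqrt{D-2}+o(1)$ on the complement of the constants, with high probability [23]. We may therefore take $\lambda=3/\sqrt D$ as $N\to\infty$. As before, $\rho=\delta/\log(1/\lambda)$.

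In every round, a uniformly random set of $\delta D$ links into each agent is forged. Fix an agent, and condition on the event that its $D^k$ incoming paths start at distinct agents. This event has probability $1-o(1)$ as $N\to\infty$. The view is then an array of $D^k$ vectors. We compare two laws for it:

- Under $\mathbb Q$, all inputs and all forged leaves are independent $\mathcal N(0,I)$ vectors.
- Under $\mathbb P$, a unit vector $u$ is drawn uniformly, the inputs are independent $\mathcal N(\Delta u,I)$ vectors, and the adversary knows $u$.

In both cases the inputs are $(2,1,t)$-regular with probability $1-o(1)$. An estimator with error below $\Delta/3$ distinguishes the two laws.

**Theorem 3 (Low-degree lower bound).** Let $R\ge1$, and suppose that
$$2\le\Delta\le\tfrac15\,n^{(\rho/12)^R/32},\qquad k\le\frac{2^R\log n}{16\log D}.$$
There is an attack for which every polynomial $p$ of degree at most $\sqrt n$ in the entries of the view satisfies
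$$|\mathbb E_{\mathbb P}\,p-\mathbb E_{\mathbb Q}\,p|\le O(n^{-1/8})\sqrt{\operatorname{Var}_{\mathbb Q}p}.$$

**Remark 5.** For fixed $\Delta$, Theorem 3 shows that low-degree tests need $\Omega((\log n)^{1+1/\log_2(12/\rho)})$ rounds. Together with Corollary 1(3), this places the exponent of $\log n$ at
$$1+\frac1{\log_2(1/\rho)\pm O(1)}.$$
The theorem is unconditional as a statement about polynomials. For general efficient algorithms it is evidence of the standard kind [24], not a proof. It uses faults on self-links, so it does not cover agents with incorruptible memory. It also does not exclude protocols with many more rounds and short messages.

## V. Conclusions

Resilient gossip can attain dimension-free error at a per-agent cost independent of the network size. Each doubling of the number of rounds multiplies the exponent of the dimension by $O(\rho)$, and low-degree tests obey a lower bound of the same form. The result concerns what is achievable: the semidefinite programs are large, and we do not claim that they are practical. It remains open whether a covariance bound alone allows dimension-free error at comparable cost, and whether the lower bound extends to incorruptible memory.

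## Supplementary Material

### A. Proof of Proposition 1

Regularity follows by comparing the coefficients of the Rademacher moment polynomial with those of the Gaussian one, $(q-1)!!\,\|v\|^q$.

The consensual minimizer is zero. Its optimality condition writes $z_1$ as a combination, of total weight at most one, of vectors in the dual unit ball of $p$. Hence $p(z_1)\ge\langle z_1,z_1\rangle=n$.

Under attack, the optimality conditions show that the $x_i$ are bounded uniformly in $a$. Summing these conditions cancels the reliable edges and gives $\operatorname{avg}x_i=\delta\operatorname{avg}g_i$, with $g_i\in\partial p(az_1-x_i)$. Since $\langle g_i,az_1-x_i\rangle=p(az_1-x_i)$, we have $\langle g_i,z_1\rangle\to p(z_1)\ge n$. Dividing by $\|z_1\|=\sqrt n$ proves the claim. ∎

### B. Two Auxiliary Lemmas

Matrices act on families indexed by $\mathcal R$, and powers of families are taken entrywise.

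**Lemma 1.** Consider one round with matrix $W$. Suppose that each reliable agent $j$ sends a real value $y_j\le\ell_j+g_j$, where $g_j\ge0$. Then the trimmed mean at agent $i$ is at most
$$(W\ell)_i+2\sqrt{\delta d_i}+\kappa(Wg)_i,\qquad d_i:=\sum_jW_{ij}\big(\ell_j-(W\ell)_i\big)^2.$$

*Proof.* In (3), every $w'$ puts weight at least $1-2\delta$ on authentic links. Choose $w''$ supported on those links. This bounds the trimmed mean by $\sum_j\pi_jy_j$ for some probability vector $\pi$ with $\pi_j\le\kappa W_{ij}$. Thus $\sum_j\pi_jg_j\le\kappa(Wg)_i$. Summing over the support of row $i$, we also have
$$\sum_j\frac{(\pi_j-W_{ij})^2}{W_{ij}}=\sum_j\frac{\pi_j^2}{W_{ij}}-1\le\kappa-1\le4\delta.$$
Cauchy–Schwarz now gives
$$\sum_j\pi_j\ell_j-(W\ell)_i=\sum_j(\pi_j-W_{ij})\big(\ell_j-(W\ell)_i\big)\le2\sqrt{\delta d_i}.\qquad∎$$

**Lemma 2.** Let $q\ge2$ be a power of two.

1. If $0\sqsubseteq p\sqsubseteq p'$, then $p^q\sqsubseteq p'^q$.
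2. For a probability vector $\pi$ and any polynomials $p_j$, we have $(\sum_j\pi_jp_j)^q\sqsubseteq\sum_j\pi_jp_j^q$.
3. If $U$ is a product of $s$ mixing matrices, then $\operatorname{avg}((Up)_i-\operatorname{avg}p_j)^2\sqsubseteq\lambda^{2s}\operatorname{avg}p_i^2$.

*Proof.* For part 1, $(p'-p)(p'+p)$ is a product of sums of squares, and we iterate. For part 3, and for part 2 with $q=2$, the difference is a positive semidefinite quadratic form in the $p_j$. Part 2 for larger $q$ follows by induction from part 1. ∎

### C. Proof of Theorem 1

The algorithm commutes with scaling, so assume $\sigma\omega=1$. Let $\varphi_i^s$ be the function attached to the view of agent $i$ after round $s$. Write $W_{(a,b]}=W_b\cdots W_{a+1}$ and
$$\varepsilon^s:=\kappa^sW_{(0,s]}(\|e_j\|)_j.$$
Call a family of polynomials $(h_i)$ of degree at most $t$ a *majorant at round $s$* if
$$\varphi_i^s(E)\le E\big[\langle v,\bar z\rangle+h_i+\varepsilon_i^s\big]\qquad\text{for all }i\in\mathcal R,\ E\in\mathcal P.$$
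A majorant remains one if it is increased in the order $\preceq$. The family $\ell_i^0=\langle v,z_i-\bar z\rangle$ is a majorant at round zero.

Mixing shrinks the fluctuation of a nonnegative majorant quickly, while the attack inflates its mean slowly. Before the mean becomes large, we move it into the constant term and square the fluctuation. The new mean is so small that the next stage can last much longer.

**Step 1: Propagation.** Suppose that $c+\ell+g$ is a majorant at round $s$, where $c$ is a constant, the $\ell_j$ are linear forms, and the $g_j$ are sums of squares. Put $W=W_{s+1}$ and $d=W\ell^2-(W\ell)^2$, which is a family of sums of squares. We claim that, for every $\tau>0$,
$$c+\delta\tau+W\ell+\kappa Wg+d/\tau\tag{6}$$
is a majorant at round $s+1$.

Fix $E\in\mathcal P_1$. Apply Lemma 1 with signed parts $E[\langle v,\bar z\rangle+c+\ell_j]$ and nonnegative parts $E[g_j]+\varepsilon_j^s$. Since $(E[p])^2\le E[p^2]$, its middle term is at most
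$$2\sqrt{\delta E[d_i]}\le\delta\tau+E[d_i]/\tau.$$
The resulting bound extends to $\mathcal P$ by homogeneity and is linear in $E$, so (P2) proves the claim. If $\ell=0$, the middle term vanishes and $c+\kappa Wg$ is a majorant.

**Step 2: The first $s_*$ rounds.** Put $\ell^s=W_{(0,s]}\ell^0$ and $d^s=W_{s+1}(\ell^s)^2-(\ell^{s+1})^2$. Apply (6) with $\tau=\lambda^s/\omega^2$ for $0\le s<s_*$. The added constants sum to at most $\delta/(\omega^2(1-\lambda))=1$. Finally use $\ell^{s_*}\sqsubseteq1+(\ell^{s_*})^2$. We obtain the majorant $2+g^0$ at round $s_*$, where
$$g^0=(\ell^{s_*})^2+\sum_{s<s_*}\kappa^{s_*-1-s}\omega^2\lambda^{-s}\,W_{(s+1,s_*]}d^s.\tag{7}$$
By (2), $\kappa^{s_*}\le2\omega^{-3\rho}\le2\omega^{-3\omega^2}\le4$.

Let $V_s=\operatorname{avg}(\ell_i^s)^2$. Lemma 2 and regularity give $V_s\preceq\lambda^{2s}/\omega^2$. Also $\operatorname{avg}d_i^s=V_s-V_{s+1}$. Summation by parts yields
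$$\sum_{s<s_*}\lambda^{-s}(V_s-V_{s+1})\preceq V_0+(1-\lambda)\sum_{1\le s<s_*}\lambda^{-s}V_s\preceq\frac2{\omega^2}.$$
Since $\lambda^{s_*}\le\omega$, it follows that $\operatorname{avg}g_i^0\preceq9$.

For $s<s_*$ we have $\lambda^s>\omega$, so every scalar coefficient in (7) is at most $4$. With all these coefficients replaced by one, (7) telescopes to $W_{(0,s_*]}(\ell^0)^2$. Hence $0\sqsubseteq g^0\sqsubseteq4W_{(0,s_*]}(\ell^0)^2$. Lemma 2 and regularity now give
$$\operatorname{avg}(g_i^0)^q\preceq(16M^2q^2/\omega^2)^q$$
for every power of two $q$ with $2q\le t$.

**Step 3: Repeated squaring.** For $0\le r<R$, we construct a majorant $c_r+g^r$ at round $s_*+s_0+\dots+s_{r-1}$. Each $g_i^r$ is a sum of squares of degree at most $2^{r+1}$, and
$$\operatorname{avg}g_i^r\preceq a_r,\qquad\operatorname{avg}(g_i^r)^q\preceq\big(B_rq^{2^{r+1}}\big)^q\tag{8}$$
for all powers of two $q\le t/2^{r+1}$. Step 2 gives this with $c_0=2$, $a_0=9$, and $B_0=16M^2/\omega^2$. For $r\ge1$ we take
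$$a_r=e^{-\Lambda_{r-1}},\qquad B_r=e^{\Lambda_{r-1}}.$$

We first check the numerical inequalities. By (5) and $\rho\le1/24$,
$$\Lambda_r\ge16\cdot4^r,\qquad4\Lambda_r\le\Lambda_{r+1}\le\Lambda_r/(6\rho).$$
Put $K_r=\kappa^{s_r}$. Then $K_r\le2e^{3\rho\Lambda_r}$, and so $K_{r+1}\le2e^{\Lambda_r/2}$. We claim that
$$H_r:=2^{r+1}K_rB_r\,2^{2^{r+1}}\le e^{\Lambda_r/2}.\tag{9}$$
Indeed, $H_0\le(16M/\omega)^2e^{3\rho\Lambda_0}\le e^{\Lambda_0/3+\Lambda_0/8}$, and
$$H_{r+1}\le2^{r+3+2^{r+2}}e^{3\Lambda_r/2}\le e^{2\Lambda_r}\le e^{\Lambda_{r+1}/2}.$$

Now assume (8) at stage $r$. Let $U$ be the product of the next $s_r$ mixing matrices, and define
$$y_i:=K_r\big((Ug^r)_i-\operatorname{avg}g_j^r\big).$$
By Step 1, $c_r+K_rUg^r$ is a majorant after these rounds. Therefore so is
$$c_r+K_ra_r+y.\tag{10}$$
Lemma 2(3), (8) with $q=2$, and (9) give
$$2^r\operatorname{avg}y_i^2\preceq2^rK_r^2e^{-2\Lambda_r}\big(B_r2^{2^{r+1}}\big)^2\le H_r^2e^{-2\Lambda_r}\le e^{-\Lambda_r}.\tag{11}$$

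If $r<R-1$, use $y_i\sqsubseteq2^{-r}+2^ry_i^2$ and set
$$c_{r+1}=c_r+K_ra_r+2^{-r},\qquad g_i^{r+1}=2^ry_i^2.$$
Then (11) is the first part of (8) at stage $r+1$. For the second part, observe that $y_i/(2K_r)$ is a convex combination of the polynomials $\pm g_j^r$. Lemma 2(2) and double stochasticity give
$$\operatorname{avg}(g_i^{r+1})^q\sqsubseteq2^{rq}(2K_r)^{2q}\operatorname{avg}(g_i^r)^{2q}\preceq\big(H_r^2q^{2^{r+2}}\big)^q.$$
Since $H_r^2\le B_{r+1}$, the induction is complete.

At $r=R-1$ we stop at (10). For $r\ge1$ we have $K_ra_r\le2e^{-\Lambda_{r-1}/2}$, and these terms sum to less than one. Hence $5+9K_0+y$ is a majorant at round $k$. The final $y_i$ have degree at most $t/2$, so (11) and (5) give
$$\operatorname{avg}(E[y_i])^2\le E[\operatorname{avg}y_i^2]\le(n+1)^{-2t}\qquad(E\in\mathcal P_1).\tag{12}$$

**Step 4: Uniformity in $E$.** The span of $\mathcal P_1$ has dimension $m\le(n+1)^t$. Choose $E_1,\dots,E_m\in\mathcal P_1$ with maximal absolute determinant in this span. By Cramer's rule, every $E\in\mathcal P_1$ is a combination of them with coefficients in $[-1,1]$. Thus $\xi_i:=\max_{E\in\mathcal P_1}|E[y_i]|$ satisfies $\xi_i^2\le m\sum_l(E_l[y_i])^2$, and (12) gives $\operatorname{rms}\xi_i\le1$. We have proved
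$$\Phi_i(\bar z)\le\eta_i:=5+9K_0+\xi_i+\varepsilon_i^k.\tag{13}$$

**Step 5: The output.** For a unit vector $v$, let $T_i(v)$ be the result of applying scalar trimming recursively to the leaf values $\langle v,z\rangle$ in the view of agent $i$. This function is odd. By monotonicity and (P1), $\varphi_i^k(\mathrm{ev}_v)\ge T_i(v)$. Hence
$$\varphi_i^k(\mathrm{ev}_v)\ge-T_i(-v)\ge-\varphi_i^k(\mathrm{ev}_{-v})\ge\langle v,\bar z\rangle-\eta_i.$$
It follows that $\Phi_i(x)\ge\|x-\bar z\|-\eta_i$. So a minimizer exists, and (13) gives $\|\hat z_i-\bar z\|\le2\eta_i$.

Finally, $2(6+9K_0)\le60e^{3\rho\Lambda_0}$, and
$$\operatorname{rms}\varepsilon_i^k\le\kappa^k\big(\operatorname{avg}\|e_i\|+\lambda^k\operatorname{rms}\|e_i\|\big).$$
This proves the error bound. By (5),
$$e^{3\rho\Lambda_0}=\max\big\{(16M/\omega)^{18\rho},\ (n+1)^{2(12\rho)^R}\big\},$$
and $\omega^{-\rho}\le\omega^{-\omega^2}$ is bounded by an absolute constant. This proves the estimate for $\Gamma$. ∎

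### D. Proof of Corollary 1

For fixed $D,\delta,\lambda,M$, formula (5) gives $k=O(t\log n+t^2)$. The costs then follow from Remark 2.

For part 2, choose a constant $R$ with $2(12\rho)^R\le\epsilon$. For part 3, choose the least $R\ge1$ with $(12\rho)^R\log(n+1)\le1$. Then $t\le4(\log(n+1))^{\vartheta}$, and $\vartheta\le1$ gives $k=O(t\log n)$.

For part 1, run LIFT with $R=1$ and $M=n/\omega$, so that $k=O(\log n)$. In the analysis only, let $z_i'$ be the projection of $z_i$ onto the ball of radius $M\sigma$ about $\bar z$, and put $e_i=z_i-z_i'$. The family $(z_i')$ has covariance at most $\sigma^2I$ and lies within $2M\sigma$ of its mean. It is therefore $(\sigma,M,4)$-regular. Moreover,
$$\operatorname{avg}\|e_i\|\le\frac{\operatorname{avg}\|z_i-\bar z\|^2}{M\sigma}\le\sigma\omega,\qquad\operatorname{rms}\|e_i\|\le\sigma\sqrt n.$$
We also have $\lambda^k\le\omega e^{-\Lambda_0}\le\omega/\sqrt n$ and $\kappa^k\le8e^{3\rho\Lambda_0}=O(n^{24\rho})$. Apply Theorem 1 to $(z_i')$, whose mean is within $\sigma\omega$ of $\bar z$. ∎

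### E. Proof of Theorem 2

First consider one round of coordinate-wise trimming. Let $\bar x=\operatorname{avg}x_i$ and $S=\operatorname{rms}\|x_i-\bar x\|$. Write $\operatorname{rms}\|(Wx)_i-\bar x\|=\theta S$, where $\theta\le\lambda$. Apply Lemma 1 to each coordinate and to its negative. Since $\delta\le\omega^2(1-\theta)$ and $\omega\le1/6$,
$$\operatorname{rms}\|x_i^+-(Wx)_i\|\le2\sqrt{\delta(1-\theta^2)}\,S\le\tfrac12(1-\theta)S.$$
Consequently,
$$S^+\le\tfrac{1+\lambda}2S,\qquad\|\bar x^+-\bar x\|+S^+\le S.\tag{14}$$

Now consider one iteration of Prox-LIFT, and put $d=\|\bar x-x^*\|$. Apply Theorem 1 with $z_i=\nabla f_i(\bar x)$ and $\|e_i\|\le L'\|x_i-\bar x\|$. Let
$$x'=\operatorname{prox}_{\psi/L}\big(\bar x-\nabla F(\bar x)/L\big),$$
which satisfies $\|x'-x^*\|\le(1-\mu/L)d$. The proximal map is nonexpansive, so after step 2 the rms distance of the iterates from $x'$ is at most
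$$Z:=\Gamma(\sigma+\beta d)/L+QS.$$
By (14), after step 3 their mean is within $2Z$ of $x'$, and their rms deviation is at most $Z/(6Q)$. The potential $\Psi=d+6QS$ therefore satisfies
$$\Psi^+\le\Big(1-\frac\mu L\Big)d+3Z\le\Big(1-\frac{\mu}{2L}\Big)\Psi+\frac{3\Gamma\sigma}L.$$
Iterating this inequality and using $\operatorname{rms}\|x_i-x^*\|\le d+S\le\Psi$ proves the bound. By (14), further trimming converges linearly to a common point within $d+S$ of $x^*$. ∎

### F. Proof of Theorem 3

We hide the signal along one direction by matching moments, following the idea of [25]. The new feature is a recursion over the view that doubles the number of matched moments at each stage.

Every leaf, forged or authentic, will have the form $yu+(I-uu^\top)g$, with an independent standard Gaussian $g$. It suffices to specify the joint law of the scalars $y$, and this law will not depend on $u$.

Let $h_\alpha$ be the orthonormal Hermite polynomials. For a law $\nu$ on a Euclidean space, put
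$$N_d(\nu)=\sum_{|\alpha|=d}(\mathbb E_\nu h_\alpha)^2.$$
Call $\nu$ *$(q,B)$-hidden* if $N_d(\nu)=0$ for $1\le d<q$, and $N_d(\nu)\le B^d$ for all $d$. We always take $B\ge2$.

**Step 1: Mixtures of products.** Suppose that, given a latent variable, $m$ blocks are independent and each is $(q,B)$-hidden. Then their joint law satisfies
$$N_d\le(2Bm^{1/q})^d.\tag{15}$$
By convexity it suffices to treat a product, for which $N_d=\sum_{d_1+\dots+d_m=d}\prod_lN_{d_l}$. Each nonzero term is at most $B^d$ and has at most $d/q$ positive indices. There are at most $2^dm^{d/q}$ such terms, which proves (15).

**Step 2: Cancellation.** Suppose that $\nu$ is $(q,B)$-hidden and $0<a\le(18B)^{-q}$. We claim that there is a $(q,B)$-hidden law $\nu'$ such that $a\nu+(1-a)\nu'$ matches the standard Gaussian $\mathcal G$ in all degrees below $2q$.

On polynomials of degree less than $2q$, define
$$\mathcal L(p)=-\frac a{1-a}\big(\mathbb E_\nu p-\mathbb E_{\mathcal G}p\big).$$
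Gaussian hypercontractivity states that $\|p\|_4\le3^{\deg(p)/2}\|p\|_2$ [26]. With Hölder's inequality, it gives $\|p\|_2\le3^{\deg p}\|p\|_1$. Therefore
$$|\mathcal L(p)|\le2aB^q\|p\|_2\le2a(9B)^q\|p\|_1\le\|p\|_1.$$
By Hahn–Banach, $\mathcal L(p)=\mathbb E_{\mathcal G}[\zeta p]$ for some function $\zeta$ with $|\zeta|\le1$. Since $\mathcal L(1)=0$, the measure $\nu'=(1+\zeta)\mathcal G$ is a probability law, and it has the required moments. Its Hermite coefficients vanish in degrees $1,\dots,q-1$. Parseval's identity gives $N_d(\nu')\le1$ for all $d$. This proves the claim.

**Step 3: The attack.** We construct heights $0=k_0<k_1<\dots<k_R$ such that the scalar law $\nu_r$ of a reliable view of height $k_r$ is $(2^r,B_r)$-hidden. The law $\nu_0=\mathcal N(\Delta,1)$ has $N_d=\Delta^{2d}/d!$, so we take $B_0=\Delta^2$.

Given $\nu_r$, put
$$q=2^r,\qquad\chi_r=\log(18B_r),\qquad j=\lceil q\chi_r/\delta\rceil,\qquad k_{r+1}=k_r+j.$$
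Then $a:=(1-\delta)^j\le(18B_r)^{-q}$, and Step 2 supplies a law $\nu_r'$. In rounds $k_r+1,\dots,k_{r+1}$, every forged view is assembled from independent blocks of height $k_r$ with law $\nu_r'$.

A reliable view of height $k_{r+1}$ consists of $D^j$ blocks of height $k_r$. Given the forged positions in these $j$ rounds, the blocks are independent, each with law $\nu_r$ or $\nu_r'$. Each position has law $\nu_r$ with probability exactly $a$.

Consider a Hermite index of positive degree less than $2q$. If it involves only one block, its coefficient vanishes by Step 2. If it involves several blocks, one of them carries a positive degree less than $q$, so the coefficient vanishes even conditionally. By (15), $\nu_{r+1}$ is therefore $(2q,B_{r+1})$-hidden, with $B_{r+1}=2B_rD^{j/q}$.

We have $j\le2q\chi_r/\delta$. Also $\log D\le4\log(1/\lambda)$, because $D\ge81$. Hence
$$\chi_{r+1}\le\chi_r+\log2+\frac{2\log D}{\delta}\chi_r\le\frac{3\log D}{\delta}\chi_r\le\frac{12}{\rho}\chi_r.$$
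The hypothesis on $\Delta$ gives $\chi_0\le(\rho/12)^R(\log n)/16$. Thus $18B_R\le n^{1/16}$.

After round $k_R$, all newly forged leaves are standard Gaussian. If $k\ge k_R$, then (15) and the hypothesis on $k$ show that the final scalar law $\nu$ satisfies
$$N_d(\nu)\le\big(2B_RD^{k/2^R}\big)^d\le n^{d/8}.$$
If $k<k_R$, apply (15) inside the unfinished stage to obtain $N_d(\nu)\le B_R^d\le n^{d/8}$.

**Step 4: Averaging over the direction.** For the leaves $(x_b)$ of the view, put $H_{\alpha,u}=h_\alpha((\langle u,x_b\rangle)_b)$. In $L^2(\mathbb Q)$,
$$\langle H_{\alpha,u},H_{\alpha',u'}\rangle=\mathbf 1_{\alpha=\alpha'}\langle u,u'\rangle^{|\alpha|}.$$
Expand the conditional expectation of $p$, given the projections on $u$, in Hermite polynomials. This gives
$$\mathbb E_{\mathbb P}\,p-\mathbb E_{\mathbb Q}\,p=\Big\langle p-\mathbb E_{\mathbb Q}\,p,\ \sum_{1\le|\alpha|\le\sqrt n}(\mathbb E_\nu h_\alpha)\,\mathbb E_uH_{\alpha,u}\Big\rangle.$$
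The squared norm of the second argument is
$$\sum_{1\le d\le\sqrt n}N_d(\nu)\,\mathbb E\langle u,u'\rangle^d,$$
where $u'$ is an independent copy of $u$. Odd moments of $\langle u,u'\rangle$ vanish, and the even ones in this sum are at most $(d/n)^{d/2}\le n^{-d/4}$. The sum is therefore at most $\sum_{d\ge2}n^{-d/8}=O(n^{-1/4})$. Cauchy–Schwarz completes the proof. ∎
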